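\documentclass[11pt]{article}
\usepackage[a4paper,hscale=0.72,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{coroll}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Limits of dimension-free contraction\\ for weakly interacting diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how strongly diffusions with non-convex confinement can interact before
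dimension-free contractivity in the $\ell^1$ Kantorovich distance is lost. For
$\ell^1$-Lipschitz interactions, we determine the worst-case contraction rate and
the critical Lipschitz constant exactly, provided the curvature profile is that of
an even potential with non-decreasing second derivative on the half-line. This
includes the quartic double well. Above the critical constant, relaxation can take
a time exponential in the number of components. For pair interactions on arbitrary
networks, contractivity holds up to a strength of order $\sqrt c/R_1$, where $c$ and
$R_1$ are the rate and the length scale in Eberle's bound for one component.
Conversely, we construct mean-field models with $c\to0$, $R_1=c^{-o(1)}$ and pair
interactions of strength at most $c^{1/3+o(1)}$, not of the form $\nabla V(x-y)$,
that have several stationary states. The gap between the exponents $1/2$ and $1/3$
remains open.
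\end{abstract}

\section{Introduction}

Let $X_t=(X^1_t,\dots,X^n_t)$ be a system of $n$ diffusions in $\R^d$ that solves
\begin{equation}\label{eq:sys}
dX^i_t\ =\ b_0(X^i_t)\,dt+\gamma^i(X_t)\,dt+dB^i_t,\qquad i=1,\dots,n,
\end{equation}
with independent Brownian motions $B^i$, a locally Lipschitz drift $b_0$ and a
Lipschitz interaction $\gamma$. We write $p_t$ for its transition kernels. We call a
function $\kappa:(0,\infty)\to\R$ a \emph{profile} if it is continuous and bounded
from below, and $\liminf_{r\to\infty}\kappa(r)>0$. Throughout, $b_0$ is assumed to
\emph{obey} a profile, in the sense that
\begin{equation}\label{eq:prof}
(x-y)\cdot(b_0(x)-b_0(y))\ \le\ -\tfrac12\,\kappa(|x-y|)\,|x-y|^2
\qquad\text{for all }x\ne y .
\end{equation}
In particular, the process does not explode.

Let $W_{\ell^1}$ be the Kantorovich distance based on
$d_{\ell^1}(x,y)=\sum_i|x^i-y^i|$. Given one interaction for each $n$, we say that the
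system \emph{contracts at rate $a$} if
\begin{equation}\label{eq:contr}
W_{\ell^1}(\nu p_t,\nu'p_t)\ \le\ A\,e^{-at}\,W_{\ell^1}(\nu,\nu')
\end{equation}
for all $t\ge0$ and all probability measures $\nu,\nu'$, with a constant $A$ that is
independent of $n$. We call the system \emph{metastable} if there are $\eta>0$ and
probability measures $\nu_\pm$ on $\R^d$ with finite first moments such that for all
large $n$,
\[
W_{\ell^1}(\nu_+^{\otimes n}p_t,\nu_-^{\otimes n}p_t)\ \ge\ \eta n
\qquad\text{for }0\le t\le e^{\eta n}.
\]
A metastable system does not contract at any positive rate.\medskip

Eberle \cite{E} used a reflection coupling to derive an explicit contraction rate
$c=c(\kappa)$ for one component. By coupling the components separately, he extended
this to interactions with
\begin{equation}\label{eq:L}
\sum_{i=1}^n|\gamma^i(x)-\gamma^i(y)|\ \le\ \lambda\,d_{\ell^1}(x,y).\tag{L}
\end{equation}
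His Corollary 8 gives (\ref{eq:contr}) with $a>0$ if $\lambda<c\,\varphi(R_0)/2$. The
constants are recalled in Section \ref{sec:rate}; both $c$ and $\varphi(R_0)$ are
exponentially small in the height of the potential barriers that $\kappa$ permits.
Smallness conditions of this kind also appear in later work on McKean--Vlasov
equations and propagation of chaos \cite{DEGZ,EGZ}. For gradient mean-field systems,
Liu, Wu and Zhang \cite{LWZ} removed the factor $\varphi(R_0)$ by basing the distance
on the solution of a Poisson equation. They showed that their condition is sharp for
a Gaussian model. Hua, Wang and Xie \cite{HWX} give a criterion for McKean--Vlasov
equations that is sharp for a Curie--Weiss model with linear confinement.

In the non-convex case, the usual evidence that some smallness condition is needed is
the phase transition for a double well with quadratic attraction \cite{Daw}. That
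transition does not occur at an exponentially small interaction strength. It
therefore leaves open whether exponentially small thresholds are an artefact of the
coupling method.\medskip

We show that they are not, and that their size depends on how the strength of the
interaction is measured. Under (\ref{eq:L}), we find the optimal threshold and the
optimal rate, including constants, for a class of profiles that contains the quartic
double well. We then consider the Dobrushin type condition (cf.\ \cite{Dob})
\begin{equation}\label{eq:D}
|\gamma^i(x)-\gamma^i(y)|\ \le\ \sum_{j=1}^n\lambda_{ij}\,|x^j-y^j|,
\qquad \max_j\sum_{i=1}^n\lambda_{ij}\ \le\ \lambda,\tag{D}
\end{equation}
with constants $\lambda_{ij}\ge0$. It implies (\ref{eq:L}), and it is the natural
condition for pair interactions. The two conditions differ only in the order of a sum
and a supremum, but their thresholds can differ by an exponentially large factor. The
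following examples show what the results give.

\begin{example}[{\bf Double wells with general interaction}]\label{ex:dw}
Let $d=1$ and $b_0=-U'/2$ with $U(x)=H(x^2-1)^2$, and let $H\to\infty$. The condition
in \cite{E} reads $\lambda<e^{-2H+O(\log H)}$. By Theorem \ref{thm:rate}, the exact
threshold under (\ref{eq:L}) is
\[
\lambda_*\ =\ e^{-H}\Big/\int_0^\infty e^{-H(y-1)^2}dy\ \sim\ \sqrt{H/\pi}\;e^{-H}.
\]
Below $\lambda_*$, every system contracts at a positive rate. Above $\lambda_*$, some
systems are metastable. By Theorem \ref{thm:meta}, there are even reversible
metastable systems with $\lambda=O(He^{-H})$.
\end{example}

\begin{example}[{\bf Double wells with pair interaction}]\label{ex:pair}
For the same potential, Theorem \ref{thm:sqrt} yields contraction under (\ref{eq:D})
for $\lambda\le{\rm const}\cdot e^{-H/2}$. This applies to mean-field and nearest
neighbour models. By Example \ref{ex:dw}, it cannot be proved by any argument that
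uses the interaction only through (\ref{eq:L}).
\end{example}

\begin{example}[{\bf Gaussian mixtures}]\label{ex:mix}
Let $b_0=-\nabla U/2$, where $e^{-U}$ is a mixture of standard Gaussian densities
whose centres form a set of diameter at most $R$, and let $R\to\infty$. Theorem
\ref{thm:sqrt} yields contraction under (\ref{eq:D}) up to
$\lambda=e^{-R^2/16+O(\log R)}$, in any dimension. Theorem \ref{thm:pair} provides
such a mixture in dimension $\lceil R^6\rceil$, and a mean-field pair interaction with
$\lambda=O(R^5e^{-R^2/24})$, whose McKean--Vlasov equation has at least three
stationary distributions.
\end{example}

Three constructions are used in the proofs. The first is a \emph{selective
interaction}, which pushes only those components that are momentarily at the top of
the barrier. These respond most strongly, and since there are few of them, the
$\ell^1$ cost is small. The second is a \emph{comparison process} in which a
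discrepancy stays in one component. Its effect on the others is left as a drift error,
which we control in $L^2$. The third is a \emph{long circle folded into a set of small
diameter}, along which a very weak force can accumulate.

Sections \ref{sec:L} and \ref{sec:D} contain the results under (\ref{eq:L}) and
(\ref{eq:D}), respectively. They are proved in Sections \ref{sec:pL}, \ref{sec:pD}
and \ref{sec:circle}.

\section{Main results for $\ell^1$-Lipschitz interactions}\label{sec:L}

\subsection{The optimal contraction rate}\label{sec:rate}

For a profile $\kappa$, the constants of \cite{E} are
\begin{gather*}
R_0=\inf\{R\ge0:\kappa(r)\ge0\ \ \forall r\ge R\},\qquad
R_1=\inf\{R\ge R_0:\kappa(r)R(R-R_0)\ge8\ \ \forall r\ge R\},\\
\varphi(r)=\exp\Big(-\frac14\int_0^rs\kappa(s)^-ds\Big),\qquad
\Phi(r)=\int_0^r\varphi(s)\,ds,\qquad
\frac1c=\int_0^{R_1}\frac{\Phi(s)}{\varphi(s)}\,ds .
\end{gather*}
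Let $q_t$ be the semigroup of a single component, with generator
$\cL=\frac12\Delta+b_0\cdot\nabla$. By \cite[Corollary~2]{E}, whose proof uses
$\kappa$ only through (\ref{eq:prof}),
\begin{equation}\label{eq:Eb}
\Lip(q_tg)\ \le\ 2\varphi(R_0)^{-1}e^{-ct}\,\Lip(g).
\end{equation}
Moreover, $x\cdot b_0(x)\le C-|x|^2/C$ for some $C>0$. Hence $q_t$ has a unique
stationary distribution $\mu$, and $\mu$ has Gaussian tails. We write
$\mu(g)=\int g\,d\mu$.

Now fix a potential $U\in C^2(\R)$ such that
\begin{equation}\label{eq:U}
U\text{ is even,}\qquad U''\text{ is non-decreasing on }[0,\infty),\qquad\sup U''>0 .
\end{equation}
Among all intervals of length $r$, the average of $U''$ is smallest on $[-r/2,r/2]$.
Thus $-U'/2$ obeys the profile
\[
\kappa_U(r)\ =\ 2\,U'(r/2)/r .
\]
Let $Z$ be the one-dimensional diffusion $dZ_t=-\frac12U'(Z_t)\,dt+dB_t$, and set
\[
J(t)=\E_0\Big[\exp\Big(-\frac12\int_0^tU''(Z_s)\,ds\Big)\Big],\qquad
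\lambda_*=e^{-U(0)}\Big/\int_\R|x|\,e^{-U(x)}\,dx .
\]
By Lemma \ref{lem:res} below, for $0<\lambda\le\lambda_*$ the equation
\begin{equation}\label{eq:EL}
\lambda\int_0^\infty e^{at}J(t)\,dt\ =\ 1
\end{equation}
has a unique solution $a=a_*(\lambda)\ge0$, which vanishes only for
$\lambda=\lambda_*$.

\begin{thm}[{\bf Optimal rate and critical interaction strength}]\label{thm:rate}
Suppose that $U$ satisfies (\ref{eq:U}).
\begin{enumerate}
\item Let $0<\lambda<\lambda_*$ and $0<a<a_*(\lambda)$. Then (\ref{eq:contr}) holds
with a constant $A=A(U,\lambda,a)$ for all $n$ and $d$, all drifts $b_0$ obeying
$\kappa_U$, and all $\gamma$ satisfying (\ref{eq:L}).
\item Let $0<\lambda\le\lambda_*$ and $a>a_*(\lambda)$. Then there are bounded
interactions satisfying (\ref{eq:L}) for which the system with $d=1$ and $b_0=-U'/2$
does not contract at rate $a$.
\item Let $\lambda>\lambda_*$. Then there are bounded interactions satisfying
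(\ref{eq:L}) for which the system with $d=1$ and $b_0=-U'/2$ is metastable.
\end{enumerate}
\end{thm}

\begin{remark}[{\bf Branching of discrepancies}]
An infinitesimal displacement at the top of the barrier is multiplied on average by
$J(t)$ after time $t$. So (\ref{eq:EL}) is the Euler--Lotka equation for a population
of discrepancies that reproduce at rate $\lambda$ and are always born in the worst
place. For $U(x)=Kx^2/2$ it gives $a_*=K/2-\lambda$. Part 1 follows the method of
\cite{E,LWZ}, with a resolvent equation in place of the Poisson equation, and
$\lambda<\lambda_*$ is the condition of \cite{LWZ} transferred to the present setting.
The main assertions are parts 2 and 3.
\end{remark}

\subsection{Metastability for general components}

Part 3 of Theorem \ref{thm:rate} is a special case of a result for arbitrary $b_0$. If
$g$ is Lipschitz and $\mu(g)=0$, then by (\ref{eq:Eb}) and interior Schauder
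estimates,
\begin{equation}\label{eq:Poi}
u=\int_0^\infty q_tg\,dt\quad\text{is a Lipschitz continuous $C^2$ solution of}\quad
-\cL u=g .
\end{equation}
Let $\Lambda<\infty$ be the supremum of $\Lip(u)$ over all such $g$ with
$\Lip(g)\le1$. In dimension one, this norm has been computed by Djellout and Wu
\cite{DW}.

\begin{thm}[{\bf Metastable perturbations of product models}]\label{thm:meta}
Let $b_0$ obey a profile.
\begin{enumerate}
\item If $\lambda>1/\Lambda$, then there are bounded interactions satisfying
(\ref{eq:L}) for which the system is metastable.
\item Suppose that $b_0=-\nabla U/2$, and let $g\in C^3_b(\R^d)$ be non-constant with
$|\nabla g|\le1$. If
\[
\lambda\ >\ \frac{\mu(|\nabla g|)}{2\Var_\mu(g)},
\]
then there are such interactions of the form $\gamma=\nabla W_n$, so that the system
is reversible.
\end{enumerate}
\end{thm}

Part 1 is a nonlinear analogue of a principle from control theory \cite{HP}: a stable
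linear system can be destabilized by a rank one perturbation whose norm is the
reciprocal of a resolvent norm.

\subsection{Examples}\label{sec:ex}

For the curvature bounds considered in \cite[Lemma 1]{E}, we obtain the following.

\begin{coroll}[{\bf Threshold under lower curvature bounds}]\label{cor:LRK}
Let $L,R,K\in(0,\infty)$, and consider the drifts that satisfy (\ref{eq:prof}) with
$\kappa=-L$ on $(0,R]$ and $\kappa=K$ on $(R,\infty)$. If
\[
\lambda\ <\ \frac L2\Big(\big(1+L/K\big)\,e^{LR^2/8}-1\Big)^{-1},
\]
then all corresponding systems satisfying (\ref{eq:L}) contract at a common positive
rate. If
\[
\lambda\ >\ \frac L2\big(e^{LR^2/8}-1\big)^{-1},
\]
then one of them is metastable.
\end{coroll}

For $K\ge L$ and $LR^2\ge8$, the threshold is therefore $Le^{-LR^2/8}$ up to universal
factors. The exponential factor in the condition of \cite{E} is $e^{-LR^2/4}$.

For the double well in Examples \ref{ex:dw} and \ref{ex:pair}, we have
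$\kappa_U(r)=H(r^2-4)$, $R_0=2$ and $\varphi(R_0)=e^{-H}$. Both $R_1-R_0$ and
$\Phi(R_0)$ are of order $H^{-1/2}$. The general bounds
\begin{equation}\label{eq:cbd}
(R_1-R_0)\,\Phi(R_0)\ \le\ \varphi(R_0)/c\ \le\ R_1^2/2
\end{equation}
show that $c$ lies between constant multiples of $e^{-H}$ and $He^{-H}$. To apply part
2 of Theorem~\ref{thm:meta}, take $g(x)=H^{-1/2}g_1(H^{1/2}x)$, where $g_1\not\equiv0$
is smooth and odd, $0\le g_1'\le1$, and $g_1'=0$ outside $[-1,1]$. Then
$\mu(|g'|)=O(e^{-H})$ and $\Var_\mu(g)$ is of order $1/H$, which gives
$\lambda=O(He^{-H})$.

\section{Main results for pair interactions}\label{sec:D}

\subsection{A square root condition}

Under (\ref{eq:L}), the influence of one component can be directed at whichever
components are currently most sensitive. Condition (\ref{eq:D}) excludes this.

\begin{thm}[{\bf Contractivity under a square root condition}]\label{thm:sqrt}
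Let $b_0$ obey a profile $\kappa$, and let $\gamma$ satisfy (\ref{eq:D}) with
\begin{equation}\label{eq:sq}
\lambda\ \le\ 10^{-3}\,\sqrt c\,/R_1 .
\end{equation}
Then (\ref{eq:contr}) holds with $a=c/250$ and a constant $A$ that depends only on
$\kappa$.
\end{thm}

The numerical constants are not optimized. No symmetry, boundedness or gradient
structure of $\gamma$ is needed. In particular, the interactions
$\gamma^i(x)=-\sum_ja_{ij}\nabla V(x^i-x^j)$ of \cite[Section~3.3]{E} satisfy
(\ref{eq:D}) with the same constant
$\lambda=\sup\|\nabla^2V\|\cdot\max_i\sum_j(|a_{ij}|+|a_{ji}|)$ that is used there.

\begin{remark}[{\bf Entropy methods}]
A square root also appears in the work of Lacker and Le Flem \cite{LL} on uniform
propagation of chaos; see \cite{LYZ} for networks. For a bounded kernel, they require
the product of its squared supremum and a uniform-in-time logarithmic Sobolev constant
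to be small. These results compare the particle system with a product measure.
Theorem \ref{thm:sqrt} concerns arbitrary initial laws, and it includes sparse
networks.
\end{remark}

\subsection{Phase transitions at exponentially small strength}

We next show that the bound (\ref{eq:sq}) cannot be replaced by an inverse polynomial
in the parameters of the profile. For $R>2$ let
\[
\kappa_R(r)\ =\ 1-\min(R/r,\,R^2/4).
\]
The drifts in Example \ref{ex:mix} obey this profile, see Section \ref{sec:circle}.
One computes $R_0=R$, $R_1=R+\sqrt8$, $\varphi(R_0)=e^{1/2-R^2/8}$ and
$\Phi(R_0)\ge\int_0^Re^{-Rs/4}ds\ge1/R$. So by (\ref{eq:cbd}),
\[
c\ =\ e^{-R^2/8+O(\log R)}.
\]

\begin{thm}[{\bf Phase transition for a weak pair interaction}]\label{thm:pair}
There is a universal constant $C$ such that the following holds for all sufficiently
large $R$ and $d=\lceil R^6\rceil$. There are a smooth drift $b_0=-\nabla U/2$ on
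$\R^d$ obeying $\kappa_R$, and a bounded smooth kernel $k:\R^d\times\R^d\to\R^d$, such
that $\gamma^i(x)=\frac1n\sum_jk(x^i,x^j)$ satisfies (\ref{eq:D}) with
\[
\lambda\ =\ C\,R^5\,e^{-R^2/24},
\]
and the McKean--Vlasov equation
\begin{equation}\label{eq:MV}
dY_t=b_0(Y_t)\,dt+\Big(\int k(Y_t,y)\,\nu_t(dy)\Big)\,dt+dB_t,\qquad
\nu_t={\rm Law}(Y_t),
\end{equation}
has at least three stationary distributions. The particle system does not contract at
any positive rate. For the same $b_0$ and $\lambda$, there are also interactions
satisfying (\ref{eq:D}) for which the system is metastable.
\end{thm}

\begin{remark}[{\bf The remaining gap}]\label{rem:gap}
For the profiles $\kappa_R$, the threshold under (\ref{eq:D}) thus lies between
$c^{1/2+o(1)}$ and $c^{1/3+o(1)}$. We have not been able to determine the exponent. The
spectral gap $c_{\rm gap}$ of the component in Theorem \ref{thm:pair} is much larger
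than $c$, and we will see that $\lambda=O(R^6\sqrt{c_{\rm gap}})$. In terms of its true
spectral gap, the example therefore reaches the square root scale up to a power of
$R$. The kernel is not of the form $-\nabla V(x-y)$, and we do not claim that
(\ref{eq:sq}) is close to optimal for kernels of that form, or in a fixed dimension.
\end{remark}

\section{Proofs for $\ell^1$-Lipschitz interactions}\label{sec:pL}

We first prove the contraction bounds. We then introduce selective interactions and
use them to prove the converse statements. From now on, $L=\sup\kappa^-$ and
\[
\cA f(r)\ =\ 2f''(r)-\tfrac12\,r\kappa(r)f'(r).
\]
For a function $g$ on $\R^d$, we write $\bar g(x)=\frac1n\sum_ig(x^i)$. Finally,
$G_\eps(s)=\max(-\eps,\min(s,\eps))$.

\subsection{Contraction}

The first lemma restates the argument of \cite[Theorem 7]{E} for a general distance
function. It does not need continuity of $\kappa$.

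\begin{lemma}\label{lem:coup}
Assume (\ref{eq:prof}) and (\ref{eq:L}). Let $f\in C^1([0,\infty))$ be concave and
piecewise $C^2$, with $f(0)=f''(0+)=0$ and $\inf f'>0$. If $a>0$ and
\begin{equation}\label{eq:sup}
\cA f(r)+af(r)+\lambda f'(0)\,r\ \le\ 0\qquad\text{for }r>0,
\end{equation}
where $f''$ is the left derivative of $f'$, then (\ref{eq:contr}) holds with
$A=f'(0)/\inf f'$.
\end{lemma}

\pf{Proof} Fix $\delta>0$. In \cite[Section 6 and Lemma 4]{E}, a coupling $(X,Y)$ with
arbitrary initial law is constructed for which $r^i=|X^i-Y^i|$ satisfies
\[
dr^i\ \le\ \big(-\tfrac12r^i\kappa(r^i)+|\gamma^i(X)-\gamma^i(Y)|\big)\,dt
+2\sigma^i\,dW^i .
\]
Here the $W^i$ are Brownian motions, and $\sigma^i\in[0,1]$ equals $1$ if
$r^i\ge\delta$ and $0$ if $r^i\le\delta/2$. By (\ref{eq:L}) and (\ref{eq:sup}), the
drift of $\sum_if(r^i)$ is at most
\[
\sum_i\big(\cA f(r^i)+\lambda f'(0)r^i\big)+2n\sup_{(0,\delta]}|f''|
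\ \le\ -a\sum_if(r^i)+2n\sup_{(0,\delta]}|f''| .
\]
Apply Gronwall's lemma and $r\inf f'\le f(r)\le rf'(0)$, let $\delta\downarrow0$, and
minimize over the initial coupling.\epf

In the next lemma, $U$ satisfies (\ref{eq:U}), $b_0=-U'/2$, and
$\hat J(a)=\int_0^\infty e^{at}J(t)\,dt$.

\begin{lemma}\label{lem:res}
There is $a_0\in(0,\infty]$ such that $\hat J$ is an increasing bijection from
$[0,a_0)$ onto $[1/\lambda_*,\infty)$, and $\hat J(a)=\infty$ for $a\ge a_0$. For
$a\in[0,a_0)$, there is an odd function $u_a\in C^2(\R)$, concave on $[0,\infty)$, with
\[
\cL u_a(x)=-a\,u_a(x)-x\qquad\text{and}\qquad0<u_a'\le u_a'(0)=\hat J(a).
\]
\end{lemma}

\pf{Proof} The function $m_t(x)=\E_x[Z_t]$ is odd. Differentiating the flow, whose
derivative is bounded by $e^{Lt/2}$, gives
\[
m_t'(x)\ =\ \E_x\Big[\exp\Big(-\frac12\int_0^tU''(|Z_s|)\,ds\Big)\Big].
\]
The process $|Z|$ is strong Markov with continuous paths, so it is stochastically
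monotone in its starting point. By (\ref{eq:U}), $m_t'$ is therefore non-increasing on
$[0,\infty)$, and $\sup m_t'=J(t)$. The Markov property now yields
$J(t+s)\le J(t)J(s)$. Hence $a_0=-\lim_{t\to\infty}t^{-1}\log J(t)$ exists and
$J(t)\ge e^{-a_0t}$. By (\ref{eq:Eb}), $a_0>0$. Thus $\hat J$ is finite, continuous and
strictly increasing on $[0,a_0)$, tends to infinity at $a_0$, and is infinite from
there on.

Set $u_a=\int_0^\infty e^{at}m_t\,dt$. This function is $C^1$ and odd, it is concave on
$[0,\infty)$, and its derivative satisfies the stated bounds. Since
$\partial_tm_t=\cL m_t$ and $|m_t(x)|\le J(t)|x|$, it solves the stated equation in the
sense of distributions. The equation then shows that $u_a$ is $C^2$. For $a=0$, it
reads $(e^{-U}u_0')'=-2xe^{-U}$. As $u_0'$ is bounded, integration over $[0,\infty)$
gives $\hat J(0)=u_0'(0)=1/\lambda_*$.\epf

\pf{Proof of Theorem \ref{thm:rate}, part 1} Let $f_a(r)=2u_a(r/2)$. For
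$\kappa=\kappa_U$,
\[
\cA f_a(r)\ =\ 2(\cL u_a)(r/2)\ =\ -af_a(r)-r .
\]
For $f(r)=f_a(r)+\eps r$, the left side of (\ref{eq:sup}) is therefore at most
\[
\big(-1+\lambda\hat J(a)+\eps\,(L/2+a+\lambda)\big)\,r .
\]
Since $\lambda\hat J(a)<1$, this is negative for small $\eps>0$. Moreover $f''(0)=0$,
because $u_a$ is odd. So Lemma \ref{lem:coup} applies.\epf

\subsection{Selective interactions}

In the proof of Lemma \ref{lem:coup}, the interaction was weighted with the largest
value of $f'$. To lose nothing in this step, an interaction should act only where the
gradient of $u_a$ is almost maximal. Its $\ell^1$-Lipschitz constant would be large at
atypical configurations with many components in that region. We prevent this by
dividing by a weighted proportion of such components.

\begin{lemma}\label{lem:sel}
Let $\Lip(g)\le1$ and $\eps,s>0$. Let $\psi:\R^d\to\R^d$ and $h:\R^d\to[0,\infty)$ be
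bounded and Lipschitz with $|\psi|\le\lambda'h$. Then for every $n$,
\begin{equation}\label{eq:sel}
\gamma^i(x)\ =\ \psi(x^i)\,\frac{G_\eps(\bar g(x))}{\max(\bar h(x),s)}
\end{equation}
satisfies (\ref{eq:L}) with the constant
$\lambda'+\eps s^{-1}(\Lip(\psi)+\lambda'\Lip(h))$.
\end{lemma}

\pf{Proof} Write $M=\max(\bar h,s)$, $\Theta=G_\eps(\bar g)/M$ and
$D=d_{\ell^1}(x,y)$. Then $|\Theta|\le\eps/s$ and
\[
M(x)\,|\Theta(x)-\Theta(y)|\ \le\ |\bar g(x)-\bar g(y)|+|\Theta(y)|\,|M(x)-M(y)|
\ \le\ \big(1+\eps s^{-1}\Lip(h)\big)D/n .
\]
The claim follows, since $\sum_i|\psi(x^i)|\le n\lambda'M(x)$ and
\[
\sum_i|\gamma^i(x)-\gamma^i(y)|\ \le\ |\Theta(x)-\Theta(y)|\sum_i|\psi(x^i)|
+|\Theta(y)|\Lip(\psi)\,D .
\]
\epf

\pf{Proof of Theorem \ref{thm:rate}, part 2} Choose $a'$ with
$a_*(\lambda)<a'<\min(a,a_0)$, and let $u=u_{a'}$. There is $\lambda'<\lambda$ with
$\lambda'u'(0)>1$. Let $\psi\ge0$ be smooth with compact support in
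$\{\lambda'u'>1\}$, and normalize it so that $h=\psi u'$ satisfies $\mu(h)=1$. Define
$\gamma$ by (\ref{eq:sel}) with $g(x)=x$ and $s=1/2$. By Lemma \ref{lem:sel}, we can fix
$\eps>0$ such that (\ref{eq:L}) holds.

By It\^o's formula and Lemma \ref{lem:res}, the drift of $\bar u(X_t)$ is
$-a'\bar u(X_t)+\mathcal R(X_t)$, where
\[
\mathcal R\ =\ G_\eps(\bar g)\,\frac{\bar h}{\max(\bar h,1/2)}-\bar g .
\]
We always have $|\mathcal R|\le|\bar g|$, and $\mathcal R=0$ if $|\bar g|\le\eps$ and
$\bar h\ge1/2$. Hence
\begin{equation}\label{eq:quad}
|\mathcal R|\ \le\ \bar g^2/\eps+2\,|\bar g|\,|\bar h-1| .
\end{equation}

Let $Z=(Z^1,\dots,Z^n)$ be the stationary system without interaction. Let $X^\pm$ solve
(\ref{eq:sys}) with the same Brownian motions and with $X_0^{\pm,i}=Z_0^i\pm n^{-1/2}$.
Since $\frac1n\sum_i|\gamma^i|\le\lambda|\bar g|$, the distance
$D_t=\frac1nd_{\ell^1}(X_t^\pm,Z_t)$ satisfies
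\[
D_t\ \le\ n^{-1/2}+\int_0^t\big((L/2+\lambda)D_s+\lambda|\bar g(Z_s)|\big)\,ds .
\]
The variables $\bar g(Z_s)$ and $\bar h(Z_s)-1$ are centred averages of i.i.d.\ terms.
By Gronwall's lemma, $D_t$, $\bar g(X^\pm_t)$ and $\bar h(X_t^\pm)-1$ are therefore
$O(n^{-1/2})$ in $L^2$, locally uniformly in $t$. Now (\ref{eq:quad}) gives, for fixed
$t$,
\[
\E[\bar u(X_t^\pm)]\ =\ e^{-a't}\,\E[\bar u(X_0^\pm)]+O(1/n)
\ =\ \pm n^{-1/2}\big(e^{-a't}\mu(u')+o(1)\big).
\]
The function $n\bar u$ is $u'(0)$-Lipschitz with respect to $d_{\ell^1}$, and the two
initial laws are at distance at most $2\sqrt n$. So (\ref{eq:contr}) would imply
$e^{-a't}\mu(u')\le Ae^{-at}u'(0)$ for all $t$. This is impossible, as $a'<a$ and
$\mu(u')>0$.\epf

\subsection{Metastability}

If $v$ is a bounded Lipschitz vector field, then $b_0+\theta v$ obeys a profile for
every $\theta\in\R$. Let $\mu_\theta$ be the corresponding stationary distribution.

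\begin{lemma}[{\bf Linear response}]\label{lem:lin}
The map $\theta\mapsto\mu_\theta$ is continuous in the Kantorovich distance. For $g$
and $u$ as in (\ref{eq:Poi}),
\begin{equation}\label{eq:lin}
\mu_\theta(g)\ =\ \theta\,\mu_\theta(v\cdot\nabla u)
\ =\ \theta\,\mu(v\cdot\nabla u)+o(\theta)\qquad\text{as }\theta\to0 .
\end{equation}
\end{lemma}

\pf{Proof} It\^o's formula for the stationary process gives
$\mu_\theta(\cL u+\theta v\cdot\nabla u)=0$, which is the first equality. Taking the
supremum over $g$, we see that the Kantorovich distance of $\mu_\theta$ and $\mu$ is at
most $|\theta|\Lambda\sup|v|$. This proves continuity at $0$, and hence the second
equality. For continuity at $\theta_0$, replace $b_0$ by $b_0+\theta_0v$.\epf

\begin{lemma}[{\bf A criterion for metastability}]\label{lem:meta}
Let $g,h$ be Lipschitz functions, $\theta,\eps>0$, and $I$ an open interval. Suppose
that for both signs, $\pm\mu_{\pm\theta}(g)>\eps$ and $\mu_{\pm\theta}(h)\in I$, and
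that for all $n$ and $i$,
\[
\gamma^i(x)=\pm\theta v(x^i)\qquad\text{on}\qquad
O_\pm=\{x:\ \pm\bar g(x)>\eps,\ \bar h(x)\in I\}.
\]
Then the system is metastable.
\end{lemma}

\pf{Proof} Let $Z^1,\dots,Z^n$ be independent stationary diffusions with drift
$b_0+\theta v$, and let $\Delta^i_s=\sup_{t\le s}|Z^i_t-Z^i_0|$. The process
$(1+|Z_t^i|^2)^{1/2}$ has a drift that is bounded from above, and quadratic variation at
most $t$. Since $\mu_\theta$ has Gaussian tails, $\Delta^i_1$ has finite exponential
moments. In particular, $\E[\Delta^i_s]\to0$ as $s\downarrow0$.

Fix $\delta>0$, and then $s\in(0,1]$ with $\E[\Delta_s^i]<\delta$. By Cram\'er's
theorem, there is $\eta>0$ such that
\[
|\bar g(Z_0)-\mu_\theta(g)|<\delta,\qquad|\bar h(Z_0)-\mu_\theta(h)|<\delta,\qquad
\frac1n\sum_i\Delta_s^i<\delta
\]
hold with probability at least $1-5e^{-2\eta n}$. If $\delta$ is small enough, these
inequalities imply $Z_t\in O_+$ for all $t\le s$. By stationarity and a union bound,
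$Z$ stays in $O_+$ up to time $e^{\eta n}$ with probability tending to one.

By pathwise uniqueness, the solution $X$ of (\ref{eq:sys}) with the same initial value
and noise coincides with $Z$ until $Z$ leaves $O_+$. Hence
$\E[G_\eps(\bar g(X_t))]\to\eps$, uniformly in $t\le e^{\eta n}$. For the initial law
$\mu_{-\theta}^{\otimes n}$, the limit is $-\eps$. Since $nG_\eps(\bar g)$ is
$\Lip(g)$-Lipschitz with respect to $d_{\ell^1}$, the claim follows after decreasing
$\eta$.\epf

\pf{Proof of Theorem \ref{thm:meta}} 1. Choose $g$ and $u$ as in (\ref{eq:Poi}) with
$\Lip(g)\le1$, a point $x_0$, and constants $\lambda'$ and $\beta>1$ such that
$\lambda'|\nabla u(x_0)|>1$ and $\beta^2\lambda'<\lambda$. Let $v$ be the vector
$\nabla u(x_0)$ multiplied by a smooth non-negative bump function at $x_0$. If its
support is small, then $h=v\cdot\nabla u$ satisfies $|v|\le\lambda'h$. We normalize $v$
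so that $\mu(h)=1$.

Define $\gamma$ by (\ref{eq:sel}) with $\psi=\beta^2v$ and $s=\beta$. For small $\eps$,
Lemma \ref{lem:sel} gives (\ref{eq:L}). Let $\theta=\beta\eps$ and
$I=(1/\beta,\beta)$. Then $\gamma^i(x)=\pm\theta v(x^i)$ on $O_\pm$. By Lemma
\ref{lem:lin}, $\mu_{\pm\theta}(h)\in I$ for small $\eps$, and hence
$\pm\mu_{\pm\theta}(g)=\beta\eps\,\mu_{\pm\theta}(h)>\eps$. So Lemma \ref{lem:meta}
applies.

2. We may assume $\mu(g)=0$. Choose $\alpha$ and $\lambda'<\lambda$ with
$2\alpha\Var_\mu(g)>1$ and $\alpha\mu(|\nabla g|)<\lambda'$. Let
$h=(|\nabla g|^2+\delta)^{1/2}$, with $\delta>0$ so small that
$\alpha\mu(h)<\lambda'$. Let $\chi\in C_c^\infty(\R;[0,1])$ be equal to $1$ on an open
interval $I\ni\mu(h)$ and to $0$ on $[\lambda'/\alpha,\infty)$. With
$\hat G_\eps(s)=\int_0^sG_\eps$, set $W_n=n\alpha\,\hat G_\eps(\bar g)\,\chi(\bar h)$.
Then
\[
\gamma^i\ =\ \alpha\,G_\eps(\bar g)\,\chi(\bar h)\,\nabla g(x^i)
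+\alpha\,\hat G_\eps(\bar g)\,\chi'(\bar h)\,\nabla h(x^i).
\]
We estimate $\sum_i|\gamma^i(x)-\gamma^i(y)|$ one factor at a time, as in Lemma
\ref{lem:sel}. The increment of $G_\eps(\bar g)$ contributes at most
$\alpha\chi(\bar h(x))\bar h(x)D\le\lambda'D$. All other contributions are $O(\eps)D$
uniformly in $n$, because $|G_\eps|\le\eps$, $\Lip(\hat G_\eps)\le\eps$ and
$|\hat G_\eps(\bar g)|\le\eps\sup|g|$. So (\ref{eq:L}) holds for small $\eps$.

Let $v=\nabla g$ and $\theta=\alpha\eps$. Then $\gamma^i(x)=\pm\theta v(x^i)$ on
$O_\pm$, and $\mu_{\pm\theta}$ is proportional to $e^{\pm2\theta g}\mu$. Thus
$\pm\mu_{\pm\theta}(g)=2\alpha\eps\Var_\mu(g)+o(\eps)>\eps$ and
$\mu_{\pm\theta}(h)\in I$ for small $\eps$. Again Lemma \ref{lem:meta} applies.\epf

\pf{Proof of Theorem \ref{thm:rate}, part 3} By Lemma \ref{lem:res},
$\Lambda\ge u_0'(0)=1/\lambda_*$. Apply Theorem \ref{thm:meta}.\epf

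\pf{Proof of Corollary \ref{cor:LRK}} Define $f$ by $f(0)=0$ and
\[
f'(r)\ =\ \Big(\frac2L+\frac2K\Big)\exp\Big(\frac L8(R^2-r^2)^+\Big)-\frac2L .
\]
Then $f$ is concave, $f'\ge2/K$, $f''(0)=0$ and $\cA f(r)=-r$. The first condition on
$\lambda$ says that $a=1/f'(0)-\lambda$ is positive. Since $f(r)\le f'(0)r$, Lemma
\ref{lem:coup} applies with this $a$.

For the converse, let $0<R'<R$ and $U(x)=-Lx^2/2+M\big((|x|-R'/2)^+\big)^4$. This
potential satisfies (\ref{eq:U}), $\kappa_U$ is non-decreasing with $\kappa_U\ge-L$, and
$\kappa_U(R)\ge K$ for large $M$. Moreover,
\[
1/\lambda_*\ \ge\ \int_{-R'/2}^{R'/2}|x|\,e^{Lx^2/2}dx\ =\ \frac2L\big(e^{LR'^2/8}-1\big).
\]
For $R'$ close to $R$ we get $\lambda>\lambda_*$, and Theorem \ref{thm:rate}
applies.\epf

\section{Comparison processes on product spaces}\label{sec:pD}

We now prove Theorem \ref{thm:sqrt}. A component needs a time $T$ of order $1/c$ to
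forget its starting point. During this time, a discrepancy in it changes the other
drifts by an amount of order $\lambda$. If the effect on $p_tg$ is estimated by the
supremum of the gradient, the error is of order $\lambda T$. We will instead bound the
time integral of the squared gradient along the process, for each component
separately, and obtain an error of order $\lambda\sqrt T$.

Passing to $X_{R_1^2t}/R_1$ multiplies $c$ and $\lambda$ by $R_1^2$ and preserves
(\ref{eq:sq}). So we may assume $R_1=1$. Then $c\le2$, because $\Phi(s)\ge s\varphi(s)$,
and
\begin{equation}\label{eq:k8}
\kappa(r)\ \ge\ 8/(1-R_0)\ \ge\ 8\qquad\text{for }r\ge1 .
\end{equation}
We set $T=144/c$, so that $T\ge72$ and $\lambda\sqrt T\le0.012$.

Two configurations are called \emph{neighbours} if they differ in at most one
component, and there by at most $1$. Let $\osc(g)$ be the supremum of $|g(x)-g(y)|$ over
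all neighbours. If $x$ and $y$ differ in a single component by $r$, then
\begin{equation}\label{eq:osc}
|g(x)-g(y)|\ \le\ (1+r)\osc(g).
\end{equation}
In this section, $\Lip$ refers to $d_{\ell^1}$. It is the supremum of the difference
quotients over distinct neighbours, and $\osc\le\Lip$.

Fix a bounded Lipschitz function $g$ on $\R^{nd}$, and let $u_t=p_tg$. By interior
Schauder estimates, $u$ is a classical solution of the backward equation for $t>0$. A
synchronous coupling gives
\begin{equation}\label{eq:sync}
\Lip(u_t)\ \le\ e^{(L/2+\lambda)t}\Lip(g).
\end{equation}
For the process started at $x$, It\^o's formula therefore yields
\begin{equation}\label{eq:itoX}
g(X_t)\ =\ u_t(x)+M_t,\qquad M_t=\int_0^t\nabla u_{t-s}(X_s)\cdot dB_s .
\end{equation}
The quantity that we want to control is
\[
Q^2\ =\ \sup_{i,\,x,\ t\le T}\ \E_x\int_0^t|\nabla_iu_{t-s}(X_s)|^2\,ds .
\]
It is finite, since $Q\le\sup|g|$ by (\ref{eq:itoX}).

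Fix $t\le T$, an index $j$, and a neighbour $y$ of $x$ with $y^i=x^i$ for $i\ne j$. The
\emph{comparison process} $Y$ starts at $y$ and copies the interaction from $X$:
\[
dY^i_s\ =\ b_0(Y^i_s)\,ds+\gamma^i(X_s)\,ds+d\tilde B^i_s,\qquad
\tilde B^i=B^i\ \text{ for }i\ne j .
\]
Then $Y^i=X^i$ for $i\neq j$, and the interaction cancels in the equation for
$Z=X^j-Y^j$. Let $r_s=|Z_s|$. We use two choices for $\tilde B^j$.
\begin{itemize}
\item[(a)] \emph{Reflection.} We set
$d\tilde B^j_s=(I-2\cdot1_{\{s<\tau\}}e_se_s^\top)\,dB_s^j$, where $e_s=Z_s/|Z_s|$ and
$\tau$ is the first zero of $Z$. Then $Z_s=0$ for $s\ge\tau$.
\item[(b)] \emph{Resampling of one direction.} We set
$d\tilde B^j_s=(I-e_se_s^\top)\,dB^j_s+e_s\,d\beta_s$. Here $\beta$ is a
one-dimensional Brownian motion independent of $B$, and $e_s$ is the direction of
$\nabla_ju_{t-s}(X_s)$, or a fixed unit vector if this gradient vanishes.
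\end{itemize}
In both cases, $\tilde B$ is a Brownian motion in $\R^{nd}$ by L\'evy's
characterization. The martingale part of $Z$ is $\int e_s\,dN_s$ for a real martingale
$N$ with $d\langle N\rangle_s\le4\,ds$. Since this noise has rank one, the following
bounds do not depend on $d$.

\begin{lemma}\label{lem:mom}
Let $\Sigma=\int_0^tr_s^2\,ds$. In both cases,
\[
\|1+r_t\|_{L^2}\le3,\qquad\E[e^{\theta\Sigma}]\le e^{4\theta T}\ \text{ for }
\theta\in[0,1],\qquad\E[\Sigma^2]\le16\,T^2 .
\]
\end{lemma}

\pf{Proof} The function $V(z)=((|z|-1)^+)^2$ is $C^1$, and its distributional Hessian is
at most $2I$. By (\ref{eq:k8}) and It\^o's formula, applied to mollifications of $V$,
the process $V_s=V(Z_s)$ satisfies $V_0=0$ and
\[
dV_s\ \le\ (4-8V_s)\,ds+dN'_s,\qquad d\langle N'\rangle_s\le16\,V_s\,ds,
\]
with a local martingale $N'$. Hence $\E[V_t]\le1/2$, and the first bound follows from
$r_t\le1+\sqrt{V_t}$. For $\theta\in[0,1]$,
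\[
\frac\theta2N'_t-\frac{\theta^2}8\langle N'\rangle_t\ \ge\
(4\theta-2\theta^2)\int_0^tV_s\,ds-2\theta t\ \ge\ 2\theta\int_0^tV_s\,ds-2\theta t
\ \ge\ \theta\Sigma-4\theta t,
\]
because $r_s^2\le2+2V_s$. The exponential of the left side has expectation at most one,
which gives the second bound. For the third, take $\theta=1/(2T)$ and use
$z^2\le4e^{z-2}$ for $z\ge0$.\epf

The process $Y$ solves (\ref{eq:sys}) with the additional drift
$\Delta_s=\gamma(X_s)-\gamma(Y_s)$. Therefore
\begin{equation}\label{eq:itoY}
g(Y_t)=u_t(y)+\tilde M_t+\mathcal R,\qquad
\tilde M_t=\int_0^t\nabla u_{t-s}(Y_s)\cdot d\tilde B_s,\qquad
\mathcal R=\int_0^t\Delta_s\cdot\nabla u_{t-s}(Y_s)\,ds .
\end{equation}

\begin{lemma}\label{lem:rem}
In both cases, $\|\mathcal R\|_{L^2}\le4\lambda\sqrt T\,Q\le Q/20$.
\end{lemma}

\pf{Proof} By (\ref{eq:D}), $|\Delta^i_s|\le\lambda_{ij}r_s$. In particular, the
Euclidean norm of $\Delta_s$ is at most $\lambda r_s$. Let
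$K=\int_0^\cdot\Delta_s\cdot d\tilde B_s$ and
$\mathcal E=\exp(-K_t-\frac12\langle K\rangle_t)$. Novikov's condition holds by Lemma
\ref{lem:mom}. So under $\tilde\P=\mathcal E\,\P$, the process $Y$ solves
(\ref{eq:sys}). By the Cauchy--Schwarz inequality,
\[
\E[\mathcal E^{-1}]\ \le\ \E\big[e^{2K_t-2\langle K\rangle_t}\big]^{1/2}\,
\E\big[e^{3\lambda^2\Sigma}\big]^{1/2}\ \le\ e^{6\lambda^2T}\ \le\ 2 .
\]
Let $I_i=\int_0^t|\nabla_iu_{t-s}(Y_s)|^2ds$. We write $I_i^4$ as $4!$ times an integral
over ordered times and apply the Markov property repeatedly, as in Khasminskii's
lemma. This gives $\tilde\E[I_i^4]\le24\,Q^8$. Hence
\[
\E[I_i^2]\ =\ \tilde\E[I_i^2\mathcal E^{-1}]\ \le\
\tilde\E[I_i^4]^{1/2}\,\E[\mathcal E^{-1}]^{1/2}\ \le\ 16\,Q^4 .
\]
Since the $\lambda_{ij}$ are constants,
$|\mathcal R|\le\sum_i\lambda_{ij}(\Sigma I_i)^{1/2}$. This is the only step for which
(\ref{eq:L}) would not suffice. We conclude that
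\[
\|\mathcal R\|_{L^2}\ \le\ \sum_i\lambda_{ij}\big(\E[\Sigma^2]\,\E[I_i^2]\big)^{1/4}
\ \le\ 4\lambda\sqrt T\,Q .
\]
\epf

\begin{lemma}[{\bf Energy bound for one component}]\label{lem:Q}
$Q\le4\osc(g)$.
\end{lemma}

\pf{Proof} Use (b) with $y=x$, and let
$M^j_t=\int_0^t\nabla_ju_{t-s}(X_s)\cdot dB^j_s$. This is an integral with respect to
$e_s\cdot dB^j_s$, which has zero covariation with $\tilde B$. Hence
$\E[M^j_t\tilde M_t]=0$, whereas $\E[M_t^jM_t]=\E[(M_t^j)^2]$. By the Cauchy--Schwarz
inequality, (\ref{eq:itoX}) and (\ref{eq:itoY}),
\[
\|M^j_t\|_{L^2}\ \le\ \|M_t-\tilde M_t\|_{L^2}\ =\ \|g(X_t)-g(Y_t)+\mathcal R\|_{L^2}
\ \le\ 3\osc(g)+Q/20 .
\]
In the last step we used (\ref{eq:osc}) and Lemmas \ref{lem:mom} and \ref{lem:rem}. The
supremum of the left side over $j$, $x$ and $t\le T$ is $Q$. Since $Q<\infty$, the
claim follows.\epf

\pf{Proof of Theorem \ref{thm:sqrt}} We now use (a). Before time $\tau$, we have
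$dr_s\le-\frac12r_s\kappa(r_s)\,ds+2\,dW_s$ with a Brownian motion $W$. Define $F$ by
$F(0)=0$ and
\[
F'(r)\ =\ \varphi(r)\Big(\frac12\int_{r\wedge1}^1\frac{ds}{\varphi(s)}
+\frac{1-R_0}{4\varphi(R_0)}\Big).
\]
For $r<1$ we have $F''=-\frac14r\kappa^-F'-\frac12$, and for $r>1$ we have
$F'=(1-R_0)/4$. Together with (\ref{eq:k8}), this shows that $F$ is concave and
$\cA F\le-1$. Hence $\E[\tau]\le F(r_0)$. On $[R_0,1]$, the function $\varphi$ is
constant and $\Phi$ is affine, so $1/c\ge(1-R_0)\Phi(1)/(2\varphi(R_0))$. Therefore
\[
F(1)\ =\ \frac1{2c}+\frac{(1-R_0)\Phi(1)}{4\varphi(R_0)}\ \le\ \frac1c,
\qquad\text{and}\qquad\P[\tau>T]\ \le\ \frac1{144}.
\]
Taking expectations in (\ref{eq:itoX}) and (\ref{eq:itoY}) gives
\begin{equation}\label{eq:key}
|u_t(x)-u_t(y)|\ \le\ \osc(g)\;\E[1+r_t;\,\tau>t]+\E|\mathcal R| .
\end{equation}
By Lemmas \ref{lem:mom}, \ref{lem:rem} and \ref{lem:Q}, the right side is at most
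$(3\,\P[\tau>t]^{1/2}+1/5)\osc(g)$. Thus $\osc(p_tg)\le4\osc(g)$ for $t\le T$, and
$\osc(p_Tg)\le\frac12\osc(g)$. By iteration,
\begin{equation}\label{eq:dec}
\osc(p_tg)\ \le\ 8\cdot2^{-t/T}\osc(g)\qquad\text{for all }t\ge0 .
\end{equation}

It remains to pass from $\osc$ to $\Lip$. Take $t=t_0=1/(1+L)$ in (\ref{eq:key}). We
have $\E[r_s]\le e^{Ls/2}r_0$ and $\P[\tau>t_0]\le F'(0)r_0/t_0$. By (\ref{eq:sync}),
\[
\E|\mathcal R|\ \le\ \lambda t_0\,e^{(L/2+\lambda)t_0}\Lip(g)\,r_0
\ \le\ \tfrac12\Lip(g)\,r_0 .
\]
Hence $\Lip(p_{t_0}g)\le\frac12\Lip(g)+C\osc(g)$, where $C=F'(0)/t_0+e^{1/2}$ depends
only on $\kappa$. By (\ref{eq:dec}), the numbers $\ell_m=\Lip(p_{mt_0}g)$ satisfy
\[
\ell_{m+1}\ \le\ \tfrac12\,\ell_m+8C\,2^{-mt_0/T}\Lip(g).
\]
As $2^{-t_0/T}>3/4$, this recursion and (\ref{eq:sync}) yield
$\Lip(p_tg)\le A\,2^{-t/T}\Lip(g)$ for all $t$, with $A=A(\kappa)$. Finally,
$(\log2)/T\ge c/250$, and (\ref{eq:contr}) follows by Kantorovich duality.\epf

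\section{A mean-field model on a folded circle}\label{sec:circle}

Brownian motion on a circle of length $N$ responds macroscopically to a force of size
$1/N$. To prove Theorem \ref{thm:pair}, we fold such a circle into a set of diameter $R$
and smooth it with Gaussian noise. The noise confuses two given distant points with
probability about $e^{-R^2/8}$. There are $N$ possible targets, so these shortcuts are
harmless as long as $Ne^{-R^2/8}\le N^{-2}$. This explains the exponent $1/24$. The
device and the balance are borrowed from communication theory, where long folded curves
are used to transmit a real parameter over a Gaussian channel; see Shannon \cite{Sh}
and Burnashev \cite{Bu}. What we add is an identity that turns a small estimation error
into a large linear response.

Below, $R$ is large, and $C$ denotes universal constants. Let
\[
N=\lfloor e^{R^2/24}\rfloor,\qquad\omega=2\pi/N,\qquad\rho^2=R^2/2-2,\qquad
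d=\lceil R^6\rceil .
\]
Choose unit vectors $e_l\in\R^d$, $l\in\mathbb Z/N\mathbb Z$, with
$|e_l\cdot e_{l'}|\le R^{-2}$ for $l\ne l'$. They exist: for independent uniform vectors
in $\{\pm d^{-1/2}\}^d$, a given pair violates the bound with probability at most
$2e^{-R^2/2}$, by Hoeffding's inequality. Define a closed curve
$\Gamma:\R/N\mathbb Z\to\R^d$ by
\[
\Gamma(l+t)\ =\ \rho\,\big(\cos(\pi t/2)\,e_l+\sin(\pi t/2)\,e_{l+1}\big),\qquad
t\in[0,1].
\]
Each product $\Gamma(s)\cdot\Gamma(t)$ differs by at most $2\rho^2R^{-2}\le1$ from its
value for orthonormal vectors $e_l$. Consequently,
\begin{equation}\label{eq:geo}
|\Gamma(s)-\Gamma(t)|^2\le2\rho^2+4=R^2,\qquad\text{and}\qquad
|\Gamma(s)\cdot\Gamma(t)|\le1\ \text{ if }{\rm dist}(s,t)\ge2 .
\end{equation}
Moreover, $|\Gamma'|\le2R$.

Let $S$ be uniform on $\R/N\mathbb Z$, and let $\xi$ be an independent standard Gaussian
vector. Let $\mu=e^{-U}dx$ be the law of $\zeta=\Gamma(S)+\xi$, and let
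$b_0=-\nabla U/2$. Differentiating Bayes' formula gives, for bounded $\phi$,
\begin{equation}\label{eq:bayes}
\nabla U(x)=x-\E[\Gamma(S)\,|\,\zeta=x],\qquad
\nabla\,\E[\phi(S)\,|\,\zeta=x]=\Cov(\phi(S),\Gamma(S)\,|\,\zeta=x).
\end{equation}
By (\ref{eq:geo}), the conditional variance of $\Gamma(S)$ in any direction is at most
$R^2/4$. So the map $x\mapsto x-\nabla U(x)$ is $R^2/4$-Lipschitz, and its range has
diameter at most $R$. Hence $b_0$ obeys $\kappa_R$. The same argument applies to every
mixture in Example \ref{ex:mix}.

As the observable and the force, we choose
\[
g(x)=\E[\sin(\omega S)\,|\,\zeta=x],\qquad
v(x)=\E[\cos(\omega S)\,\Gamma'(S)\,|\,\zeta=x].
\]
Both are smooth, and $\mu(g)=0$. By (\ref{eq:bayes}),
\begin{equation}\label{eq:gv}
|g|\le1,\qquad|\nabla g(x)|^2\le\frac{R^2}4\Var(\sin(\omega S)\,|\,\zeta=x)\le\frac{R^2}4,
\qquad|v|\le2R,\qquad\Lip(v)\le R^2 .
\end{equation}

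\begin{lemma}\label{lem:est}
$\mu(|\nabla g|^2)\le CR^3N^{-2}$ and $\mu(g^2)\ge1/4$.
\end{lemma}

\pf{Proof} Let $m=\lceil R\rceil$, and let $\hat S$ maximize $\Gamma(t)\cdot\zeta$ over
the grid of the $mN$ multiples of $1/m$. Condition on $S=s$, and let $s'$ be the grid
point with $s'\le s<s'+1/m$. The points $s$ and $s'$ lie in the same interval
$[l,l+1]$. If $\hat S=t$ for a grid point $t$ with ${\rm dist}(s,t)\ge2$, then
\[
(\Gamma(t)-\Gamma(s'))\cdot\xi\ \ge\ (\Gamma(s')-\Gamma(t))\cdot\Gamma(s)
\ \ge\ \rho^2\cos\frac\pi{2m}-2\ \ge\ \frac{R^2}2-5 .
\]
The left side is a centred Gaussian variable with variance at most $R^2$. So this event
has probability at most $e^{5/2-R^2/8}\le e^{5/2}N^{-3}$. Summing over $t$, we get
\[
\E\big[\Var(\sin(\omega S)\,|\,\zeta)\big]\ \le\
\E\big[(\sin(\omega S)-\sin(\omega\hat S))^2\big]\ \le\ 4\omega^2+4e^{5/2}mN^{-2}
\ \le\ CRN^{-2}.
\]
The first claim now follows from (\ref{eq:gv}). The second follows because the left side
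equals $1/2-\mu(g^2)$.\epf

\begin{lemma}[{\bf Exponentially large response}]\label{lem:big}
Let $u$ be given by (\ref{eq:Poi}). Then $\mu(v\cdot\nabla u)\ge N/(CR^3)$.
\end{lemma}

\pf{Proof} For fixed $\xi$, the derivative of $s\mapsto u(\Gamma(s)+\xi)$ is
$\Gamma'(s)\cdot\nabla u(\Gamma(s)+\xi)$. Integration by parts on the circle gives
\[
\mu(v\cdot\nabla u)\ =\ \E\big[\cos(\omega S)\,\Gamma'(S)\cdot\nabla u(\zeta)\big]
\ =\ \omega\,\E[\sin(\omega S)\,u(\zeta)]\ =\ \omega\,\mu(gu).
\]
Since $-\cL u=g$ and $\mu$ is reversible,
$\mu(gu)=\frac12\mu(|\nabla u|^2)$ and $\mu(g^2)=\frac12\mu(\nabla g\cdot\nabla u)$.
There are no boundary terms, as $g$ and $u$ are Lipschitz and $\mu$ has Gaussian tails.
By the Cauchy--Schwarz inequality and Lemma \ref{lem:est},
\[
\mu(gu)\ \ge\ 2\,\mu(g^2)^2/\mu(|\nabla g|^2)\ \ge\ N^2/(CR^3).
\]
Multiplying by $\omega=2\pi/N$ proves the claim.\epf

\pf{Proof of Theorem \ref{thm:pair}} Let $\alpha=2/\mu(v\cdot\nabla u)$, so that
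$0<\alpha\le CR^3/N$, and set
\[
k(x,y)\ =\ \alpha\,v(x)\,g(y).
\]
By (\ref{eq:gv}), the interaction $\gamma^i(x)=\alpha v(x^i)\bar g(x)$ satisfies
(\ref{eq:D}) with $\lambda_{ij}=\alpha R^2(\delta_{ij}+1/n)$. The column sums are
$2\alpha R^2\le CR^5e^{-R^2/24}$.

As before, let $\mu_\theta$ be the stationary distribution for the drift
$b_0+\theta v$. It is stationary for (\ref{eq:MV}) if $\theta=\alpha\mu_\theta(g)$. By
Lemma \ref{lem:lin}, the right side is a continuous function of $\theta$ that vanishes
at $0$ and has derivative $2$ there. It is bounded by $\alpha$. Hence there are
solutions $\theta_-<0<\theta_+$ in addition to $\theta=0$. The three measures are
distinct, since they give different means to $g$.

Next, let $Z^1,\dots,Z^n$ be independent stationary diffusions with drift
$b_0+\theta_\pm v$. Let $X$ solve (\ref{eq:sys}) with the same initial value and noise.
Then $D_t=\frac1nd_{\ell^1}(X_t,Z_t)$ satisfies
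\[
D_t\ \le\ \int_0^t\big((L/2+\lambda)D_s
+2R\alpha\,|\bar g(Z_s)-\mu_{\theta_\pm}(g)|\big)\,ds .
\]
So for each fixed $t$, $\E[D_t]\to0$ and $\E[\bar g(X_t)]\to\theta_\pm/\alpha$ as
$n\to\infty$. Therefore
\[
\liminf_{n\to\infty}\frac1n\,
W_{\ell^1}(\mu_{\theta_+}^{\otimes n}p_t,\mu_{\theta_-}^{\otimes n}p_t)
\ \ge\ \frac{2(\theta_+-\theta_-)}{\alpha R}\ >\ 0\qquad\text{for every }t\ge0 .
\]
The initial distance is $O(n)$, so (\ref{eq:contr}) fails for every $a>0$.

Finally, the interaction $\gamma^i(x)=\alpha v(x^i)G_\eps(\bar g(x))$ satisfies
(\ref{eq:D}) with the same $\lambda_{ij}$. By (\ref{eq:lin}),
$\pm\mu_{\pm\alpha\eps}(g)=2\eps+o(\eps)>\eps$ for small $\eps$. Lemma \ref{lem:meta}
with $\theta=\alpha\eps$, $h=0$ and $I=\R$ shows that this system is metastable.\epf

\pf{Proof for Remark \ref{rem:gap}} The Poincar\'e inequality for the product law of
$(S,\xi)$, applied to $w(\Gamma(S)+\xi)$, gives
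$\Var_\mu(w)\le(1+4R^2\omega^{-2})\,\mu(|\nabla w|^2)$. Hence
$c_{\rm gap}\ge1/(CR^2N^2)$, and $\lambda\le CR^6\sqrt{c_{\rm gap}}$.\epf

\end{document}
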